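# The error of effective white-noise densities for a membrane driven by colored conductance noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rudolph and Destexhe approximated the stationary voltage density of a passive membrane with Ornstein–Uhlenbeck inputs by a white-noise density with reduced noise intensities. Lindner and Longtin showed that this "extended expression" is not exact and asked why it works so well. Let ε be the effective conductance-noise intensity in units of the membrane rate β, and let λ = βτ/(1+βτ), where τ is the longest correlation time. For ε ≤ 1 we prove that the total variation error is at most Cλ√ε, with an absolute constant C. As ε → 0 we compute the term of this order in the Kolmogorov error, uniformly in all other parameters. No white-noise density with the same deterministic equilibrium lowers this term by more than 21%. If the only noise is one conductance, the error has exact order λ min(1,√ε) for all parameter values. For the full model, the worst-case Kolmogorov error tends to zero if and only if λε does.

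## 1 Introduction

Histograms of the subthreshold voltage are used to estimate synaptic conductances (Rudolph et al., 2004). The underlying model is a passive membrane driven by exponentially correlated Gaussian conductances. Its stationary density is not known in closed form, so the estimates rest on approximations.

Rudolph and Destexhe (2003, 2005; R&D below) proposed two such approximations. Lindner and Longtin (2006; L&L below) observed that both are white-noise densities with modified intensities, and showed that neither is exact. They also found the second one, the extended expression, surprisingly accurate. They interpreted it as an interpolation between the white-noise and weak-noise limits, and recommended it only for β ≫ Q_e+Q_i, where Q_e and Q_i are the conductance-noise intensities. R&D (2006) confirmed its accuracy in large parameter scans and stated that the reason was unknown.

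The closest analytical results are perturbative or rely on closure assumptions. Richardson and Gerstner (2005, 2006) calculated the first weak-noise correction to the Gaussian density. Hasegawa (2008) derived self-consistent effective intensities, which reduce to those of R&D when Q_jτ_j/(1+βτ_j)² is small for each conductance. Other closures use state-dependent coefficients (Fox, 1986; Jung and Hänggi, 1987; Corso and Busiello, 2026). We know of no earlier rigorous upper or lower bound on the distance between the extended expression and the true density.

Here we prove such bounds. At fixed correlation times, the leading weak-noise term that we find is a skew correction of the kind treated by Richardson and Gerstner. Our estimates are uniform from white to static noise and remain valid when the mean voltage diverges. At weak noise they also limit what any other choice of effective intensities can achieve.

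Section 2 introduces the model and states the results. Section 3 proves the upper bound, and section 4 treats the weak-noise limit. Section 5 deals with a single conductance and section 6 with strong noise. The appendix proves an information inequality used in section 3.

## 2 Basic model

In the notation of L&L, the deviation of the voltage from its deterministic equilibrium obeys

$$\dot v=-\beta v-y_e(v-V_e)-y_i(v-V_i)+y_I,\qquad \beta>0. \tag{1}$$

The $y_j$, $j\in\{e,i,I\}$, are independent stationary Ornstein–Uhlenbeck processes with mean zero and covariance $(Q_j/\tau_j)e^{-|t|/\tau_j}$, where $0<\tau_j<\infty$. Sources with $Q_j=0$ are omitted throughout. We write $\rho$ for the stationary law of $v$ and $F$ for its distribution function.

Let $D\ge0$ be a polynomial of degree at most two with $D(0)>0$. The associated *white-noise density* is

$$\rho_D(v)=\frac{e^{-U(v)}}{\mathcal N_D\sqrt{D(v)}},\qquad U(v)=\int_0^v\frac{x\,dx}{D(x)}, \tag{2}$$

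on the component of $\{D>0\}$ that contains $0$. Its distribution function is $F_D$. This family contains the Stratonovich white-noise solutions of eq. (1) for all intensities, reversal potentials and rates $\beta$. In particular it contains both formulas of R&D and that of Hasegawa.

The extended expression $\rho_{ext}$, with current noise included as in L&L, corresponds to

$$D_{ext}=\frac{Q_e'(v-V_e)^2+Q_i'(v-V_i)^2+Q_I'}{\beta},\qquad Q_j'=\frac{Q_j}{1+\beta\tau_j}. \tag{3}$$

We assume $s^2=D_{ext}(0)>0$, since otherwise $v\equiv0$. The strength and the color of the noise are measured by

$$\varepsilon=\frac{Q_e'+Q_i'}{\beta},\qquad \lambda_j=\frac{\beta\tau_j}{1+\beta\tau_j},\qquad \lambda=\max_j\lambda_j .$$

We also define vectors $p$ and $c$ by

$$p_{e,i}=\sqrt{Q'_{e,i}/\beta},\quad p_I=0,\qquad c_{e,i}=p_{e,i}V_{e,i}/s,\quad c_I=\sqrt{Q_I'/\beta}\,/s .$$

They satisfy $|p|^2=\varepsilon$ and $|c|=1$.

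The total variation distance $d_{TV}$ is the largest difference between the probabilities of a set. The Kolmogorov distance $d_K\le d_{TV}$ uses only half-lines. We denote the standard normal density and distribution function by $\varphi$ and $\Phi$. The letter $C$ and the symbol $O(\cdot)$ involve only absolute constants.

**Theorem 1.** *If $\varepsilon\le1$, then $d_{TV}(\rho,\rho_{ext})\le C\lambda\sqrt\varepsilon$.*

**Theorem 2.** *Put*

$$\mathcal S=\sum_{j,k}p_jc_jc_k^2\,T_{jk},\qquad T_{jk}=\frac{(\lambda_j+\lambda_k)(2\lambda_k-\lambda_j+\lambda_j\lambda_k)}{(1+\lambda_j)(1+\lambda_k)(\lambda_j+\lambda_k-\lambda_j\lambda_k)}. \tag{4}$$

*As $\varepsilon\to0$, uniformly in $x$ and in all other parameters,*

$$F(sx)-F_{ext}(sx)=\tfrac13\mathcal S\,(x^2-1)\varphi(x)+o(\lambda\sqrt\varepsilon). \tag{5}$$

*With the same uniformity,*

$$d_K(\rho,\rho_{ext})=\frac{|\mathcal S|}{3\sqrt{2\pi}}+o(\lambda\sqrt\varepsilon),\qquad \inf_D d_K(\rho,\rho_D)=\frac{m_*|\mathcal S|}{3\sqrt{2\pi}}+o(\lambda\sqrt\varepsilon). \tag{6}$$

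*Here $m_*=6\alpha/(1+4\alpha)\approx0.7904$, where $\alpha$ solves $\alpha=e^{-1-\alpha}$.*

**Theorem 3.** *Suppose that the only noise source is one conductance, with correlation time $\tau$. For all parameter values,*

$$C^{-1}\lambda\min(1,\sqrt\varepsilon)\le d_K(\rho,\rho_{ext})\le d_{TV}(\rho,\rho_{ext})\le C\lambda\min(1,\sqrt\varepsilon).$$

*Moreover, $d_{TV}(\rho,\rho_{ext})\le\beta\tau\min(2,\sqrt\varepsilon)$.*

**Theorem 4.** *Let $\mathcal E(\lambda,\varepsilon)$ be the supremum of $d_K(\rho,\rho_{ext})$ over all models with given $\lambda$ and $\varepsilon$. Along any sequence, $\mathcal E\to0$ if and only if $\lambda\varepsilon\to0$. If $\lambda\varepsilon\to\infty$, then $\liminf\mathcal E\ge1/2$. Both statements also hold if current noise is excluded.*

In the proofs we measure time in units of $1/\beta$ and voltage in units of $s$. Put $\gamma_j=1/(\beta\tau_j)$ and $\mu_j=1+\gamma_j=1/\lambda_j$. Then eq. (1) becomes

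$$\dot v=-v+\eta\cdot B(v),\qquad B(v)=c-pv,\qquad \langle\eta_j(t)\eta_j(0)\rangle=\mu_je^{-\gamma_j|t|},$$

and $D_{ext}=|B|^2$. From now on $D$ means $D_{ext}$ unless stated otherwise. The stationary voltage at time zero is

$$v=\int_0^\infty c\cdot\eta(-t)\,e^{-t-X_t}\,dt,\qquad X_t=\int_0^tp\cdot\eta(-u)\,du. \tag{7}$$

The integral converges almost surely because $X_t/t\to0$.

We repeatedly use a consequence of the ergodic theorem: the time derivative of a stationary functional of the noise has mean zero, provided its negative part is integrable.

## 3 Weak and moderate noise

In this section $\varepsilon\le1$. We combine Stein's method with Gaussian integration by parts (Novikov, 1965), following the general strategy of Nourdin and Peccati (2009) and Kusuoka and Tudor (2012). Two difficulties need attention: $v$ may have no finite mean, and a direct estimate of the cross terms between sources gives only $\sqrt\lambda$ in place of $\lambda$.

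### 3.1 Three estimates

Put $a(v)=v/\sqrt{D(v)}$. Let $0\le h\le1$ be continuous or the indicator of a half-line, and let $\bar h$ be its mean under $\rho_{ext}$. Define

$$f(v)=e^{U(v)}\int^v(h-\bar h)\,e^{-U}D^{-1/2},\qquad \Psi_j=\frac{B_jf}{\sqrt D},$$

where the integral starts at the left end of the support. Then

$$\sum_jB_j\Psi_j'-af=\sqrt D f'-af=h-\bar h. \tag{8}$$

If $D$ has a root $v_*$, then $c=v_*p$, and eq. (7) gives $v=v_*(1-\int_0^\infty e^{-t-X_t}dt)$. Thus $v$ always lies in the interval on which these functions are defined.

**Lemma 1.** *We have $|f|\le5$, $|af|\le4/3$ and $\sqrt D\,|\Psi_j'|\le8$.*

*Proof.* On either side of $0$ we may use $U$ as a coordinate. Then $D^{-1/2}|dv|=dU/|a|$, and

$$\frac{d}{dU}\ln\frac1{|a|}=\frac{(c\cdot p)v-1}{v^2}\le\frac{(c\cdot p)^2}{4}\le\frac14 .$$

Integrating from $v$ away from the origin gives

$$|f|\le|a|^{-1}\int_0^\infty e^{-3u/4}du=\frac{4}{3|a|}.$$

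For $|v|\ge1/2$ we have $1/|a|\le3$. On $|v|\le1/2$ we have $\sqrt D\ge1/2$, so this range adds at most $1$ to the bound on $|f|$. Finally, eq. (8) gives $\sqrt D|f'|\le7/3$, and $\sqrt D\,|(B/|B|)'|\le|p|\le1$. ∎

**Lemma 2.** *Let $\mu\ge1$, $M=\sup_{t\ge0}|X_t|/(1+\mu t)$ and $G=\{M\le1/8\}$. Let $\xi_t=\eta_k(-t)$, and let $w$ be deterministic with $|w(t)|\le e^{-\mu t/4}$. Then $\|M\|_6\le C\sqrt{\varepsilon/\mu}$, and*

$$\Big\|\int_0^\infty\! w\xi\,dt\Big\|_2+\Big\|1_G\!\int_0^\infty\! w\xi e^{-X}dt\Big\|_2\le\frac C{\sqrt\mu},\qquad \Big\|1_G\!\int_0^\infty\! w\xi(e^{-X}-1)\,dt\Big\|_1\le\frac{C\sqrt\varepsilon}{\mu}.$$

*Proof.* The covariance of $\eta_k$ integrates to at most $\mu_k\min(1,2/\gamma_k)\le3$ over any unit interval. Hence, for $t,u\in[0,1]$,

$$\langle(X_t-X_u)^2\rangle\le3\varepsilon|t-u|,\qquad |\langle\xi_tX_u\rangle|\le3\sqrt\varepsilon. \tag{9}$$

These two bounds hold for every $\varepsilon$.

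Divide time into blocks $[l/\mu,(l+1)/\mu]$, and let $m_l$ be the oscillation of $X$ on block $l$. Eq. (9) and Kolmogorov's continuity estimate give $\|m_l\|_6\le C\sqrt{\varepsilon/\mu}$. Since $M\le\sup_l(m_0+\dots+m_l)/(l+1)$, the maximal ergodic inequality gives the bound on $M$.

For centered jointly Gaussian variables,

$$\langle\xi\xi'g(Y)\rangle=\langle\xi\xi'\rangle\langle g\rangle+\sum_{m,n}\langle\xi Y_m\rangle\langle\xi'Y_n\rangle\langle\partial_m\partial_ng\rangle. \tag{10}$$

Apply this to $\xi_t$, $\xi_u$ and $g=(e^{-X_t}-1)(e^{-X_u}-1)$, with $t,u\le1/\mu$. By eq. (9), $|\langle g\rangle|\le C\varepsilon/\mu$ and the sum is $O(\varepsilon)$. Thus, for any weight bounded by one,

$$\Big\|\int_0^{1/\mu}w\xi\,dt\Big\|_2\le\sqrt{3/\mu},\qquad \Big\|\int_0^{1/\mu}w\xi(e^{-X}-1)\,dt\Big\|_2\le C\sqrt\varepsilon/\mu .$$

By stationarity these bounds hold on block $l$, with $X_t-X_{l/\mu}$ in the exponent and an additional factor $e^{-l/4}$. On $G$ we have

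$$e^{-X_{l/\mu}}\le e^{(1+l)/8},\qquad |e^{-X_{l/\mu}}-1|\le(1+l)e^{(1+l)/8}M.$$

Summing over the blocks, with the Cauchy–Schwarz inequality for the terms containing $M$, proves the lemma. ∎

The third estimate says that the voltage carries little information about recent noise. It is proved in the appendix.

**Lemma 3.** *If $\zeta$ lies in the $L^2$-closed linear span of $\{\eta_k(-t):0\le t\le t_0\}$, then*

$$\|\langle\zeta\,|\,v\rangle\|_2^2\le(2t_0+1/\gamma_k)\langle\zeta^2\rangle .$$

We need two consequences. With $\zeta_{jk}=\int_0^\infty e^{-\mu_jt}\eta_k(-t)\,dt$,

$$\|a(v)\|_2\le\sqrt6,\qquad \|\langle\zeta_{jk}\,|\,v\rangle\|_2\le C\lambda. \tag{11}$$

For the first, stationarity gives $\langle\dot v\,|\,v\rangle=0$, so $|a|\le|\langle\eta\,|\,v\rangle|$. Lemma 3 and the trivial bound give $\|\langle\eta_k\,|\,v\rangle\|_2^2\le\mu_k\min(1,1/\gamma_k)\le2$.

For the second, split $\zeta_{jk}$ into blocks of length $\lambda_j$. Block $l$ has variance at most $3\lambda_je^{-2l}$. The squared norm of its conditional mean is therefore at most

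$$3\lambda_je^{-2l}\min\{1,\,2(l+1)\lambda_j+1/\gamma_k\}\le6(l+2)e^{-2l}\lambda^2 .$$

The square roots are summable.

### 3.2 Proof of Theorem 1

Stationarity gives $\langle\dot v f/\sqrt D\rangle=0$, that is, $\langle af\rangle=\sum_j\langle\eta_j\Psi_j\rangle$. By eq. (8),

$$\langle h(v)\rangle-\bar h=\sum_j\langle B_j\Psi_j'-\eta_j\Psi_j\rangle. \tag{12}$$

Write $\eta_j(-t)$ as $\eta_j(0)e^{-\gamma_jt}$ plus an independent remainder. Let $\partial_j$ be the derivative with respect to $\eta_j(0)$, with the remainder and the other sources fixed. From eq. (7),

$$\mu_j\partial_jv=\mu_j\int_0^\infty e^{-\mu_jt-X_t}B_j(v(-t))\,dt .$$

Put $J_{jk}=p_jc_k-p_kc_j$. This equals $p_jB_k(v)-p_kB_j(v)$ for every $v$. Hence $|J_{jk}|\le\sqrt{\varepsilon D}$ and $|J_{jk}\Psi_j'|\le8\sqrt\varepsilon$. The equation of motion gives

$$\frac d{dt}\big[e^{-X_t}B_j(v(-t))\big]=e^{-X_t}\Big[-p_jv(-t)+\sum_kJ_{jk}\eta_k(-t)\Big].$$

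Integrating by parts in $t$, we obtain

$$\mu_j\partial_jv=B_j(v)-p_jL_j+\sum_kJ_{jk}K_{jk}, \tag{13}$$

where

$$K_{jk}=\int_0^\infty e^{-\mu_jt-X_t}\eta_k(-t)\,dt,\qquad L_j=\int_0^\infty e^{-\mu_jt-X_t}v(-t)\,dt .$$

Inserting eq. (7) for $v(-t)$ gives two expressions for $L_j$:

$$L_j=\int_0^\infty\frac{1-e^{-\gamma_jt}}{\gamma_j}\,c\cdot\eta(-t)\,e^{-t-X_t}dt=\frac1{\gamma_j}\Big(v-\sum_kc_kK_{jk}\Big). \tag{14}$$

These variables need not be integrable, so we introduce a cutoff. Let $M_j$ be the variable $M$ of Lemma 2 for $\mu=\mu_j$. Let $\chi_j$ equal $1$ for $M_j\le1/16$, equal $0$ for $M_j\ge1/8$, and be linear in between. Then

$$P(\chi_j<1)\le C(\varepsilon\lambda_j)^3,\qquad \mu_j|\partial_j\chi_j|\le16p_j1_{\{\chi_j<1\}}\quad\text{a.s.}$$

The second bound follows from $|\partial_jX_t|\le p_jt$.

Apply Lemma 2 to the first expression in eq. (14) if $\gamma_j<1$, and to the second if $\gamma_j\ge1$. In both cases $\chi_j|L_j|\le\lambda_j(2|v|+\Xi_j)$ with $\|\Xi_j\|_2\le C$. Also $1=|c|\le\sqrt D+\sqrt\varepsilon|v|$. Therefore

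$$\chi_j|L_j\Psi_j'|\le8\lambda_j\big[2|a|+\Xi_j(1+\sqrt\varepsilon\,|a|)\big]. \tag{15}$$

Lemma 2 further gives $\|\chi_jK_{jk}-\zeta_{jk}\|_1\le C\lambda_j\sqrt\varepsilon$.

By eqs. (11), (13) and (15), $\partial_j(\chi_j\Psi_j)$ is integrable. One-dimensional Gaussian integration by parts now yields

$$\langle\eta_j\chi_j\Psi_j\rangle=\mu_j\langle\partial_j(\chi_j\Psi_j)\rangle.$$

The terms $\langle\eta_j(1-\chi_j)\Psi_j\rangle$, $\mu_j\langle\Psi_j\partial_j\chi_j\rangle$ and $\langle(1-\chi_j)B_j\Psi_j'\rangle$ are all $O(\lambda\varepsilon^{3/2})$. Thus eq. (12) becomes

$$\langle h(v)\rangle-\bar h=\sum_jp_j\langle\chi_jL_j\Psi_j'\rangle-\sum_{j,k}J_{jk}\langle\zeta_{jk}\Psi_j'\rangle+O(\lambda\varepsilon). \tag{16}$$

The first sum is $O(\lambda\sqrt\varepsilon)$ by eqs. (11) and (15). In the second sum we condition on $v$ and use eq. (11), which gives the same bound. Taking the supremum over continuous $h$ proves the theorem. ∎

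## 4 The weak-noise limit

### 4.1 Error of the extended expression

To prove eq. (5) uniformly, take any sequence of models with $\varepsilon\to0$ and any levels $x_n$. After passing to a subsequence, $\lambda$ converges and $x_n\to x\in[-\infty,\infty]$. We evaluate eq. (16) for $h=1_{(-\infty,x_n]}$.

The variable $N=\int_0^\infty c\cdot\eta(-t)e^{-t}dt$ is standard normal. Lemma 2 with $\mu=1$ shows that $v-N\to0$ in probability.

Since $D\to1$ locally uniformly, the tail estimate in the proof of Lemma 1 gives $\rho_{ext}\to\varphi$ in $L^1$. Hence $f$ tends locally uniformly to the bounded solution $f_x$ of

$$f_x'-vf_x=1_{\{v\le x\}}-\Phi(x).$$

By eq. (8), $\Psi_j'(v)-c_jf_x'(N)\to0$ in probability.

*The first sum.* Put $L_j^0=(N-\sum_kc_k\zeta_{jk})/\gamma_j$. By Lemma 2 and the two cases of eq. (14), $L_j^0/\lambda_j$ is bounded in $L^2$, and $(\chi_jL_j-L_j^0)/\lambda_j\to0$ in probability. The bracket in eq. (15) is uniformly integrable, being the sum of a term bounded in $L^2$ and a term tending to zero in $L^1$. Since $L_j^0$ and $N$ are jointly Gaussian,

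$$\langle\chi_jL_j\Psi_j'\rangle=c_j\langle L_j^0N\rangle\langle Nf_x'(N)\rangle+o(\lambda).$$

*The second sum.* By eq. (11) and bounded convergence, replacing $\Psi_j'$ with $c_jf_x'$ changes this sum by $o(\lambda\sqrt\varepsilon)$. We claim that, for $g=f_x'$,

$$\langle\zeta_{jk}g(v)\rangle=\langle\zeta_{jk}N\rangle\langle Ng(N)\rangle+o(\lambda). \tag{17}$$

Direct integration gives

$$\langle\zeta_{jk}N\rangle=c_kP_{jk},\qquad P_{jk}=\frac1{\mu_j+1}\Big(1+\frac{\mu_k}{\mu_j+\mu_k-1}\Big)\le2\lambda .$$

Together with eq. (11), this reduces the claim to $g\in C_c^\infty$, by approximation in $L^2(\varphi)$. If $\lambda$ has a positive limit, the claim follows from $v-N\to0$.

Suppose instead that $\lambda\to0$. The function $\nu(t)=\langle\zeta_{jk}\eta_k(-t)\rangle$ is nonnegative, and eventually $\int_0^\infty\nu\le4\lambda$. Gaussian integration by parts in $\zeta_{jk}$ gives

$$\langle\zeta_{jk}g(v)\rangle=\int_0^\infty\nu(t)\Big\langle g'(v)\Big[c_ke^{-t-X_t}-p_k\int_t^\infty c\cdot\eta(-u)e^{-u-X_u}du\Big]\Big\rangle dt .$$

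In this regime $\langle X_t^2\rangle\le4\varepsilon t$ for all $t$, so $\|e^{-t-X_t}\|_2\le e^{-t/2}$ eventually. The single-block estimate from Lemma 2 then bounds the inner integral in $L^1$. Consequently the bracket differs from $c_ke^{-t}$ by $o(1)$ in $L^1$, uniformly in $t$. This proves eq. (17).

Combining the two sums, we find

$$\langle h(v)\rangle-\bar h=\langle Nf_x'(N)\rangle\sum_{j,k}p_jc_jc_k^2\Big[\frac{1-P_{jk}}{\gamma_j}-P_{jk}+P_{kj}\Big]+o(\lambda\sqrt\varepsilon).$$

The bracket simplifies to

$$\frac{(\mu_j+\mu_k)(2\mu_j-\mu_k+1)}{(\mu_j+1)(\mu_k+1)(\mu_j+\mu_k-1)}=T_{jk}=O(\lambda).$$

Multiplying the equation for $f_x$ by $(v^3-3v)\varphi(v)$ and integrating gives $\langle Nf_x'(N)\rangle=(x^2-1)\varphi(x)/3$. This proves eq. (5), and hence the first part of eq. (6).

### 4.2 The best white-noise density

Along a sequence with $\varepsilon\to0$, choose $\tilde D$ attaining the infimum in eq. (6) up to $o(\lambda\sqrt\varepsilon)$. Then $F_{\tilde D}\to\Phi$.

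We first show that $\tilde D\to1$ coefficientwise. For $g\in C_c^\infty$,

$$\int\big(\tilde Dg'+\tfrac12\tilde D'g\big)\rho_{\tilde D}=\int vg\,\rho_{\tilde D}.$$

With $\varphi$ in place of $\rho_{\tilde D}$, the left side becomes $\int(v\tilde D-\tilde D'/2)g\varphi$. The map $\tilde D\mapsto v\tilde D-\tilde D'/2$ is injective. Three suitable test functions therefore give a linear system for the coefficients whose limit is nonsingular and has the solution $\tilde D=1$.

Write $d=\tilde D-D=d_0+d_1v+d_2v^2$, and let $\|d\|$ be its largest coefficient in absolute value. We claim that, uniformly in $x$,

$$F_{\tilde D}(x)-F_D(x)=-\varphi(x)\Big[\frac{d_0}2x+\frac{d_1}3\Big(x^2+\frac12\Big)+\frac{d_2}4(x^3+x)\Big]+o(\|d\|). \tag{18}$$

To see this, differentiate along the segment from $D$ to $\tilde D$. For the moment let $D$, $U$ and $a$ refer to a point of this segment. The logarithmic derivative of the unnormalized density is

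$$-\frac{d}{2D}+\int_0^v\frac dD\,dU .$$

For $|v|\ge1$ we have $|a|\ge1/2$. Nonnegativity of $D$ implies that the derivative of $|a|$ with respect to $U$ is at most $\sqrt{D(0)}/|v|$. Hence $|a|\le C(1+U)$, and the logarithmic derivative is bounded by $C\|d\|(1+U)^3$. On each tail the unnormalized measure is at most $2e^{-U}dU$.

These bounds make the tails uniformly negligible. They also give continuity at an endpoint of the segment where the polynomial has a double root. We may therefore replace $D$ by $1$ in the derivative of the distribution function, with error $o(\|d\|)$. Evaluating the Gaussian integrals gives eq. (18).

The left side of eq. (18) is $O(\lambda\sqrt\varepsilon)$, so linear independence gives $\|d\|=O(\lambda\sqrt\varepsilon)$. By eq. (5), the even part of $F-F_{\tilde D}$ is

$$\tfrac13\varphi(x)\big[\mathcal S(x^2-1)+d_1(x^2+\tfrac12)\big]+o(\lambda\sqrt\varepsilon).$$

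The supremum norm of a function is at least that of its even part. This gives the lower bound in eq. (6) with

$$m_*=\min_t\sup_x\big|x^2-1+t(x^2+\tfrac12)\big|\,e^{-x^2/2}.$$

The expression inside the modulus increases with $t$, so the minimum occurs when its positive and negative extremes have equal size. Their sizes are $2(1+t)e^{-1-\alpha}$ and $1-t/2$, where $\alpha=(1-t/2)/(2+2t)$. Equality means $\alpha=e^{-1-\alpha}$, and then $1-t/2=6\alpha/(1+4\alpha)$.

For this $t$, the bound is attained by $\tilde D=|c-(p-t\mathcal Sc/2)v|^2$. Indeed, $d_0=0$, $d_1=t\mathcal S$ and $d_2=O(\lambda\varepsilon)$. Theorem 2 is proved. ∎

## 5 One conductance at arbitrary noise strength

### 5.1 An exact meaning of the effective intensity

We drop the source index and put

$$r=\frac1{1-pv/c}=\Big(\int_0^\infty e^{-t-X_t}dt\Big)^{-1},\qquad z=\ln r .$$

Then $\dot z=1+p\eta-r$. Both distances are unchanged by this monotone transformation. Under the extended expression, $z$ has density $q\propto\exp[(z-e^z)/\varepsilon]$. Under the true law, Jensen's inequality bounds $r$ by a lognormal variable, so $r$ has all moments.

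Define

$$\theta=\frac\mu\gamma\Big(1-r\int_0^\infty e^{-\mu t-X_t}dt\Big)\in(0,\mu/\gamma).$$

The derivative of $z$ with respect to $\eta(0)$, in the sense of section 3.2, is $p\theta/\mu$. Stationarity and Gaussian integration by parts give

$$\langle(1-r)g(z)+\varepsilon\theta g'(z)\rangle=0 \tag{19}$$

for bounded, Lipschitz, piecewise $C^1$ functions $g$, and also for $g=e^z$. The density $q$ satisfies the same identity with $\theta=1$. Thus $\varepsilon\theta$ is the exact, fluctuating effective intensity.

Differentiating $\theta$ along the stationary trajectory gives

$$\dot\theta=\mu-(\gamma+r)\theta. \tag{20}$$

Setting $\dot\theta=0$ here would give the approximation of Fox (1986). We instead average $d\ln\theta/dt$. Since $\langle r\rangle=1$ by eq. (19), the result is

$$\langle1/\theta\rangle=1. \tag{21}$$

*For one conductance, the intensity chosen by R&D is exactly the harmonic mean of the true effective intensity, at every noise strength and correlation time.*

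In particular $\langle\theta\rangle\ge1$. Eq. (19) with $g=e^z$ and the mean of eq. (20) give

$$\langle(r-1)^2\rangle=\varepsilon\langle r\theta\rangle=\varepsilon(\mu-\gamma\langle\theta\rangle)\le\varepsilon .$$

Eq. (20) can be written in the two forms

$$\dot\theta=(1-r)-(\gamma+r)(\theta-1)=-\mu(\theta-1)-(r-1)\theta .$$

Average the derivative of $|\theta-1|$ using the first form, and that of $(1-\theta)_+^2$ using the second. This yields

$$\gamma\langle|\theta-1|\rangle\le\langle|r-1|\rangle\le\min(2,\sqrt\varepsilon),\qquad \|(1-\theta)_+\|_2\le\lambda\sqrt\varepsilon. \tag{22}$$

### 5.2 Proof of Theorem 3

*Upper bounds.* For continuous $0\le h\le1$, put $g=(\varepsilon q)^{-1}\int_{-\infty}^z(h-\bar h)q$. Then $\varepsilon g'+(1-e^z)g=h-\bar h$. With $b=q'/q$ and $\Pi=\int_{-\infty}^zq$,

$$h-\varepsilon g'=\Big(1+\frac{b(1-\Pi)}q\Big)\int_{-\infty}^zhq+\Big(1-\frac{b\Pi}q\Big)\int_z^\infty hq .$$

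Both coefficients are nonnegative because $b$ decreases, and the right side equals $1$ when $h=1$. Hence $|\varepsilon g'|\le1$, and $g$ is bounded. Eqs. (19) and (22) give

$$d_{TV}\le\langle|\theta-1|\rangle\le\gamma^{-1}\min(2,\sqrt\varepsilon).$$

For $\varepsilon>1$ this implies $d_{TV}\le\min(1,2/\gamma)\le3\lambda$. For $\varepsilon\le1$ we use Theorem 1.

*Lower bound.* For one conductance,

$$|\mathcal S|=\frac{2\lambda\sqrt\varepsilon}{(1+\lambda)(2-\lambda)}\ge\frac89\lambda\sqrt\varepsilon .$$

Theorem 2 therefore gives the bound for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0>0$ is absolute.

Now let $\varepsilon\ge\varepsilon_0$. Fix a large constant $\kappa\ge4/\varepsilon_0$ and put $\mathcal J=[-(\kappa+1)\varepsilon,-\kappa\varepsilon]$. Choose $g$ with $\varepsilon g'=1_{\mathcal J}$ and $g=0$ to the right of $\mathcal J$. The function $1_{\mathcal J}+(1-e^z)g$ has mean zero under $q$ and total variation at most $3$. By eq. (19),

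$$3d_K\ge\langle(\theta-1)1_{\mathcal J}(z)\rangle. \tag{23}$$

With $k=1/\varepsilon\le1/\varepsilon_0$, the probability of $\mathcal J$ under $q$ is at least

$$\frac{k^ke^{-k}}{\Gamma(k+1)}e^{-\kappa-1}\ge b_0e^{-\kappa},$$

where $b_0>0$ is absolute. If $d_K>b_0e^{-\kappa}/4$, we are done. Otherwise $P(z\in\mathcal J)\ge b_0e^{-\kappa}/2$.

Let $\mathcal B=\{\sup_{t\le10}|X_t|>\kappa\varepsilon/2\}$. Eq. (9) and Gaussian concentration give $P(\mathcal B)\le Ce^{-\kappa^2\varepsilon/C}$.

On $\{z\in\mathcal J\}\setminus\mathcal B$ we have $r<1/2$ throughout the preceding ten time units. Indeed, if $-t\geq-10$ were the last time with $r=1/2$, then $z\ge-\ln2+X_t>-\kappa\varepsilon$. On this event eq. (20) gives

$$\theta\ge\frac{\mu}{\mu-1/2}\big(1-e^{-10(\mu-1/2)}\big)\ge1+\frac\lambda4 .$$

Using eq. (22) on $\mathcal B$, we obtain from eq. (23)

$$3d_K\ge\frac\lambda4\Big(\frac{b_0}2e^{-\kappa}-P(\mathcal B)\Big)-\lambda\sqrt{\varepsilon P(\mathcal B)} .$$

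For a sufficiently large absolute $\kappa$, this is at least $\lambda b_0e^{-\kappa}/16$ for all $\varepsilon\ge\varepsilon_0$. ∎

## 6 Strong noise from several sources

### 6.1 An example in which the extended expression fails

Take the sources $i$ and $I$ with $\lambda_i\le\lambda_I=\lambda$, $p_i=\sqrt\varepsilon$ and $c_i<0<c_I$. The inhibitory reversal potential is $v_*=c_i/\sqrt\varepsilon$, and eq. (7) gives

$$v-v_*=\int_0^\infty\big(|v_*|+c_I\eta_I(-t)\big)e^{-t-X_t}dt .$$

Put $A=\int_0^\infty e^{-t-X_t}dt$. Conditionally on $\eta_i$, the variable $v-v_*$ is Gaussian with mean $|v_*|A$ and standard deviation at most $c_IA/\sqrt\lambda$. Hence $F(v_*)\le\Phi(-m)$, where $m=|v_*|\sqrt\lambda/c_I$. We can give $m$ any positive value by choosing $c_i/c_I$.

On the other hand, $D=\varepsilon(v-v_*)^2+c_I^2$. For $x>0$, eq. (2) gives

$$\frac{\rho_{ext}(v_*+x)}{\rho_{ext}(v_*-x)}=\exp\Big(\frac{2m}{\sqrt{\lambda\varepsilon}}\arctan\frac{\sqrt\varepsilon\,x}{c_I}\Big)\le e^{\pi m/\sqrt{\lambda\varepsilon}} .$$

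It follows that

$$\mathcal E(\lambda,\varepsilon)\ge\sup_{m>0}\Big[\frac1{1+e^{\pi m/\sqrt{\lambda\varepsilon}}}-\Phi(-m)\Big]. \tag{24}$$

The right side is positive whenever $\lambda\varepsilon>0$, because a Gaussian tail decays faster than an exponential. It increases with $\lambda\varepsilon$ and tends to $1/2$ as $\lambda\varepsilon\to\infty$.

Current noise is not essential. Replace source $I$ by an excitatory conductance with the same correlation time and $c_e=c_I$, and let $p_e\to0$ at fixed $\varepsilon$. Both laws converge weakly to those above, so eq. (24) also holds for models with conductance noise only.

### 6.2 Convergence for λε → 0

For $\varepsilon\le1$, Theorem 1 gives $\mathcal E\le C\sqrt{\lambda\varepsilon}$. It remains to treat a sequence of models with $\varepsilon>1$ and $\lambda\varepsilon\to0$. We compare both laws with $\rho_{wn}=\rho_{D^w}$, where $D^w$ is eq. (3) with the true intensities $Q_j$.

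*Comparison of the two formulas.* If the coefficient of $v^2$ in $D$ is $e_2>0$, then $D\ge e_2v^2$ on one half-line. Using $U$ as a coordinate there gives

$$\mathcal N_D\ge\sqrt{e_2}. \tag{25}$$

Since $D\le D^w\le D/(1-\lambda)$, the two unnormalized densities differ by at most $C\lambda D^{-1/2}e^{-U/2}$ once $\lambda\le1/4$. This bound integrates to $O(\lambda\sqrt\varepsilon)$, because $1/|a|\le3\sqrt\varepsilon$ for $|v|\ge1/(2\sqrt\varepsilon)$ and $\sqrt D\ge1/2$ elsewhere. By eq. (25), $d_{TV}(\rho_{ext},\rho_{wn})\le C\lambda\to0$.

*A coupling.* Return to eq. (1), and choose the time unit so that $Q_e+Q_i=1$. Then $\beta\le1$ and all $\tau_j\to0$. The rate $\beta$ may tend to zero arbitrarily fast, so convergence on bounded time intervals will not suffice.

Put $\bar V=Q_eV_e+Q_iV_i$ and $b=-\beta\bar V$. Write

$$(V_e-\bar V)y_e+(V_i-\bar V)y_i+y_I=\ell Z,$$

where $Z$ has unit intensity. Terms containing $Z$ are omitted if $\ell=0$. Rescale the voltage so that $|b|+\ell=1$. By reversibility of the noise, $v-\bar V$ has the law of

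$$u=\int_0^\infty(b+\ell Z)\exp\Big[-\beta t-\int_0^t(y_e+y_i)\Big]dt .$$

Realize the noises as $\tau_jdy_j=-y_jdt+\sqrt{2Q_j}\,dW_j$. Replacing $y_jdt$ with $\sqrt{2Q_j}\,dW_j$ turns $(y_e+y_i)dt$ into $\sqrt2\,dW$ and $Z\,dt$ into $\sqrt2\,d\tilde W$. The Brownian motions $W$ and $\tilde W$ are independent, because $\sum_{j=e,i}Q_j(V_j-\bar V)=0$. Define

$$H_t=\beta t+\sqrt2W_t,\qquad A=\int_0^\infty e^{-H}dt,\qquad R=\frac{\sqrt2}A\int_0^\infty e^{-H}d\tilde W .$$

Then $u^w=A(b+\ell R)$ has the shifted law $\rho_{wn}$. For $\ell>0$, its density is proportional to

$$(x^2+\ell^2)^{-(1+\beta)/2}\exp\big[(b/\ell)\arctan(x/\ell)\big]. \tag{26}$$

Let $\Lambda=\tau_ey_e+\tau_iy_i$, whose variance tends to zero. We have

$$e^{\Lambda_0}u-u^w=\sum_{n\ge0}e^{-H_n}E_n,$$

where

$$E_n=\int_n^{n+1}e^{-(H_t-H_n)}\big[(b+\ell Z)e^{\Lambda_t}dt-b\,dt-\sqrt2\,\ell\,d\tilde W\big].$$

The $E_n$ are identically distributed, and $\|E_0\|_2\to0$. This is the Wong–Zakai (1965) limit on a unit interval, and it follows directly from eq. (10). The covariances of $Z$ with itself and with $\sqrt2\,d\tilde W/dt$ are approximations to $2\delta(t-t')$. The covariances of either noise with the exponents are bounded and tend to zero for almost all times, again because $\sum_{j=e,i}Q_j(V_j-\bar V)=0$. So the two second moments and the mixed moment of the noise integrals differ by $o(1)$. The term containing $b$ tends to zero because $\Lambda$ does.

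*Summing the local errors.* Put $\Sigma=\sum_ne^{-H_n}$ and $\pi_n=e^{-H_n}/\Sigma$. Let $\mathcal G_n$ be generated by the $y_j(n)$ and the increments of the $W_j$ on $[n,n+1]$.

The process $\sqrt2\langle W_t\,|\,\mathcal G_n\rangle$ consists of an increment over part of this interval and normal variables with standard deviations $O(\sqrt{\tau_j})$. Its supremum norm $m_n$ therefore has uniformly Gaussian tails. Subtract this process from $H$, and let $\pi_n^\circ$ be the resulting weight. It is independent of $\mathcal G_n$, and

$$e^{-2m_n}\pi_n^\circ\le\pi_n\le e^{2m_n}\pi_n^\circ .$$

Thus $\langle\pi_n|\Xi_n|\rangle\le C\langle\pi_n\rangle\|\Xi_n\|_2$ for any $\mathcal G_n$-measurable $\Xi_n$. Summing over $n$ gives

$$\Big\langle\sum_n\pi_n|\Xi_n|\Big\rangle\le C\sup_n\|\Xi_n\|_2, \tag{27}$$

with a constant that does not depend on $\beta$.

Taking $\Xi_n=E_n$ shows that $(e^{\Lambda_0}u-u^w)/\Sigma\to0$ in $L^1$. Next put $A_n=\int_n^{n+1}e^{-(H_t-H_n)}dt$. Jensen's inequality gives $\Sigma/A\le\sum_n\pi_n/A_n$, so $\Sigma/A$ is bounded in probability by eq. (27). Applying eq. (27) to the blocks of the stochastic integral then shows that $R$ is bounded in probability.

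*Conclusion.* The probability $P(R\le-b')$ is the mass of the negative half-line under eq. (26) with parameters $(b,\ell)=(b',1)$. Its derivative in $b'$ is the covariance of an indicator and an arctangent, which is at most $1$ in modulus. So $R$ has a density bounded by $1$. Together with tightness of $R$ and $|b|+\ell=1$, this shows that $1/|b+\ell R|$ is bounded in probability. Therefore $u/u^w\to1$ in probability.

Finally, eq. (25) applied to $D^w$ gives $|v-\bar V|\rho_{wn}(v)\le\beta\le1$. Hence $\ln|u^w|$ has a uniformly bounded density, and $d_K(\rho,\rho_{wn})\to0$ follows. This completes the proof of Theorem 4. ∎

## 7 Conclusions

For $\varepsilon\le1$, the error of the extended expression is bounded by the product of a measure of color and a measure of noise amplitude. A single conductance shows that this order cannot be improved. At weak noise, refitting the intensities, the membrane rate and the reversal potentials can remove at most about a fifth of the leading error.

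The coefficient $\mathcal S$ can also be small through cancellation. R&D's standard parameters give $\varepsilon\approx0.077$ and $\lambda\approx0.72$. The terms with $j=e$ and $j=i$ in eq. (4) then contribute about $+0.034$ and $-0.030$. Either alone corresponds to a leading Kolmogorov error below $0.005$. We have not bounded the remainder numerically at these parameters.

For accuracy of the distribution function, L&L's condition $\beta\gg Q_e+Q_i$ is sufficient but not necessary. The exact worst-case condition is $\lambda\varepsilon\ll1$. For equal correlation times it reads

$$(Q_e+Q_i)\,\tau\ll(1+\beta\tau)^2,$$

which agrees with the condition in Hasegawa's approximate theory. For unequal times, a separate condition on each conductance is not enough. In the example of section 6.1, both $Q_e\tau_e$ and $Q_i\tau_i$ can be arbitrarily small while the error is close to $1/2$ or larger.

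Our results concern probabilities within the Gaussian conductance model. They do not control moments or far tails, so L&L's cautions about diverging means and shot noise still apply. The lower bound in eq. (6) concerns the family (2); it does not cover a freely shifted equilibrium or state-dependent intensities. For several sources and $\varepsilon>1$, we have proved the convergence criterion but no rate.

## Appendix: Proof of Lemma 3

The idea is that the voltage can gain information about the noise only as fast as its dynamics contracts. Related balances appear in Barato, Hartich and Seifert (2014) and in Bedrossian, Blumenthal and Punshon-Smith (2022). We use the following consequence of the Gaussian logarithmic Sobolev inequality (Gross, 1975): over a time $\delta$, an Ornstein–Uhlenbeck process with rate $\gamma$ contracts relative entropy with respect to its stationary law by the factor $e^{-2\gamma\delta}$.

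To keep all entropies finite, consider the recursion

$$v_{n+1}=A_nv_n+\delta\,c\cdot\eta(n\delta)+\delta^2N_n,\qquad A_n=e^{-\delta-\delta p\cdot\eta(n\delta)},$$

with independent standard normal variables $N_n$. At fixed model parameters there is $q>0$ such that $\langle(A_0\cdots A_{n-1})^q\rangle\le e^{-qn\delta/2}$ for all $n$ and all $\delta\le1$. The recursion therefore has a stationary solution with a finite moment of some positive order. Apart from the vanishing contribution of the $N_n$, this solution is a Riemann sum for eq. (7). It converges to $v$ in probability as $\delta\to0$.

Put $Y_n=\eta_k(n\delta)$. We condition all entropies $\mathcal H$ and mutual informations $\mathcal I$ on the entire paths of the other sources. The entropies of $v_n$ are bounded above by the moment bound and below because of the $N_n$. By stationarity, $\mathcal H(v_n)$ and $\mathcal I_0=\mathcal I(v_n;Y_n)$ do not depend on $n$.

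Given $Y_0,\dots,Y_m$, the variable $v_m$ is an affine function of $v_0$ plus independent noise. The logarithm of its slope has mean $-m\delta$. By the Markov property, $v_0$ is independent of $Y_1,\dots,Y_m$ given $Y_0$. Hence

$$\mathcal H(v_m\,|\,Y_0,\dots,Y_m)\ge\mathcal H(v_0\,|\,Y_0)-m\delta,$$

or equivalently

$$\mathcal I(v_m;Y_0,\dots,Y_m)\le\mathcal I_0+m\delta .$$

Moreover, $v_1$ and $Y_1$ are independent given $Y_0$. Entropy contraction gives

$$\mathcal I_0=\mathcal I(v_1;Y_1)\le e^{-2\gamma_k\delta}\,\mathcal I(v_1;Y_0)\le e^{-2\gamma_k\delta}(\mathcal I_0+\delta).$$

Thus $\mathcal I_0\le1/(2\gamma_k)$. Since $\eta_k$ is independent of the other sources, the bound $m\delta+1/(2\gamma_k)$ also holds for the unconditioned mutual information between $v_m$ and $Y_0,\dots,Y_m$.

A law with mean $x$ has relative entropy at least $x^2/(2\sigma^2)$ with respect to a centered Gaussian of variance $\sigma^2$. For a linear combination $\zeta^\delta$ of $Y_0,\dots,Y_m$ and bounded continuous $g$, it follows that

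$$|\langle\zeta^\delta g(v_m)\rangle|^2\le(2m\delta+1/\gamma_k)\,\langle(\zeta^\delta)^2\rangle\,\langle g(v_m)^2\rangle .$$

Shift the time $m\delta\le t_0$ to zero, choose $\zeta^\delta\to\zeta$ in $L^2$, and let $\delta\to0$. Taking the supremum over $g$ proves the lemma. ∎
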